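\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
Hyperexponential rates of continuous semialgebraic systems:\\
a gap and a ceiling in the plane
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Convergence rates are classified for planar systems with a continuous semialgebraic right-hand side and solutions that are unique in forward time. A solution tending to the origin either reaches it in finite time, or exceeds a doubly exponential lower bound along a sequence of times, or decays like the reciprocal of a tower of exponentials whose height grows linearly with time. Consequently, if such a system is hyperexponentially stable with degree two but is not finite-time stable, then it has every degree and the tower is its exact rate. Explicit static feedbacks for the double integrator attain both infinite-time regimes. The gap fails in dimension three. In dimension four, a one-parameter family realizes every exact degree, and beats any prescribed positive decay bound, without finite-time stability.
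\end{abstract}

\section{Introduction}

Between exponential and finite-time convergence lies a scale of hyperexponential rates, in which degree $r$ means decay through $r+1$ nested exponentials \cite{PEPR}. Such rates have been obtained for delay systems \cite{PEPR, Nekh}, for integrator chains with time-varying gains \cite{LE}, and for nonholonomic systems \cite{GHZ}. Zimenko, Efimov and Polyakov \cite{ZEP} (see also \cite{ZEP24}) give Lyapunov conditions for an arbitrary degree in the delay-free case. They also design a static feedback for the integrator chain with guaranteed degree one.

This leaves the question of how much faster a static feedback can be without becoming finite-time. If iterated logarithms are allowed in the control law, every degree is easy to obtain. However, many of the usual laws are \emph{semialgebraic}: they are built from arithmetic operations, rational powers, saturations and roots of algebraic equations. For rational exponents, this includes the Implicit Lyapunov Function (ILF) controls of \cite{ILF} and \cite{ZEP}.

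The question is answered here for continuous semialgebraic planar systems with forward uniqueness. Short of finite-time stability, the only improvement on degree one is a tower of exponentials of height proportional to $t$ (Theorem~1 and Corollary~1). The exact degrees $2,3,\dots$ do not occur, and neither does anything faster than such a tower. An explicit feedback for the double integrator attains the tower (Theorem~2). The gap disappears in dimension three (Example~1), and the ceiling disappears in dimension four (Theorem~3).

The recent lower bounds of \cite{Limits} start from an estimate $\|\dot x\|\le\omega(\|x\|)$. For a semialgebraic field the best $\omega$ behaves like a power, so these bounds do not distinguish the rates considered here. The closest mathematical results are older. For non-oscillating solutions, Lemma~3 is the growth argument of Hardy \cite{Hardy} and Rosenlicht \cite{Ros}. For analytic fields, the description of return maps is due to Dulac \cite{Dulac, Il85}, and travel times near polycycles are studied in, e.g., \cite{MS}. The additional step is to control the return map and the travel time together for fields that need not be Lipschitz. The resulting classification of rates appears to be new. Theorem~3 borrows the almost periodic function of \cite{BBV}. That function has been used to give selected solutions of polynomial equations arbitrary growth \cite{BP}, whereas stability requires a bound for all initial states.

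Section II collects the notation and the classical tools. Section III fixes the stability notions. Section IV contains the classification and the constructions, and Section V lists what remains open.

\section{Preliminaries}

\subsection{Notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$;
\item $\exp_j$ is the $j$-fold iterate of $\exp$, and $\ln^* y$ is the least integer $j\ge0$ with $y\le\exp_j(1)$;
\item $E(s)=e^{-1/s}$, and $E^j(s)=1/\exp_j(1/s)$ is its $j$-fold iterate;
\item $c,C,N$ are positive constants that may change from line to line;
\item $a\asymp b$ means $cb\le a\le Cb$, and $a\sim b$ means $a/b\to1$.
\end{itemize}

\subsection{Semialgebraic sets and resolution of singularities}

A set is semialgebraic if it is a finite Boolean combination of sets given by real polynomial inequalities. A map is semialgebraic if its graph is. Standard properties of these objects are taken from \cite{BCR}.

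An \emph{arc} is a half-branch at the origin of a planar semialgebraic curve, with the origin removed. Near the origin an arc is analytic and is parametrized by $\|x\|$. Finitely many arcs cut a small punctured disc into \emph{sectors}. In a sufficiently small punctured disc, a given semialgebraic set is a finite union of arcs and sectors.

Three classical theorems will be used. A \emph{unit} is a nonvanishing analytic function.

\textit{F1)} After finitely many point blow-ups, a nonzero real analytic germ in two variables is locally a monomial times a unit \cite{BM}.

\textit{F2)} (Abhyankar--Jung, see \cite{PR}.) Let $Q(u,v,y)$ be a polynomial in $y$ with analytic coefficients, whose leading coefficient and discriminant are monomials times units. Then, for some integer $N$, each root of $Q(u^N,v^N,\cdot)$ is a complex analytic germ divided by a monomial.

\textit{F3)} (Seidenberg \cite{Seid}, see also \cite{IY}.) Consider a germ of a real analytic planar field with coprime components. After finitely many blow-ups at singular points, each followed by removal of the common factor, all real singular points are \emph{elementary}, i.e., have a nonzero eigenvalue.

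\subsection{Dulac germs}

A continuous increasing germ $g$ at $0^+$ is a \emph{Dulac germ} if it has an asymptotic expansion to all power orders of the form
\begin{equation}\label{dulac}
cs^{\nu_0}+\sum_{j\ge1}s^{\nu_j}P_j(\ln s),
\end{equation}
where $c>0$, $0<\nu_0<\nu_1<\dots\to\infty$, and the $P_j$ are polynomials, possibly zero. These germs form a group under composition \cite{Il85, IY}. The group contains the increasing smooth diffeomorphisms fixing zero and the positive convergent Puiseux series vanishing at zero.

\textit{F4)} (See \cite{Dulac, Il85}.) Let an analytic field have an isolated elementary singular point at the origin. Suppose that the positive $v$-axis is an incoming orbit and the positive $u$-axis is an outgoing one. If both eigenvalues are nonzero, the transition map from $v=\delta$ to $u=\delta$ is a Dulac germ. If the eigenvalue along the $u$-axis is zero, a $C^\infty$ change of coordinates and a positive time factor reduce the field to
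\begin{equation}\label{nf}
u'=\frac{u^{k+1}}{1+\lambda u^k},\qquad v'=-v,\qquad k\ge1.
\end{equation}

The change of coordinates can be taken to preserve the two positive half-axes, since they are the separatrices of the quadrant. It then multiplies $u$ and $v$ by positive smooth factors there. Only these local facts are needed, and not the finiteness theorem for limit cycles.

\textbf{Lemma 1 \cite{Dulac, Il85}} \textit{For every Dulac germ $g$ there is a Dulac germ $\tilde g$ with $g\circ E=E\circ\tilde g$.}

\begin{proof}
By (\ref{dulac}), the germ $E^{-1}\circ g\circ E$ equals $s/(\nu_0-s\ln c)+O(s^N)$ for every $N$.
\end{proof}

\textbf{Lemma 2} \textit{Let $\ell,N\ge1$ be integers, let $y_0$ be sufficiently large, and let $\exp_\ell(y_k^{1/N})\le y_{k+1}\le\exp_\ell(y_k^N)$ for all $k$. Then $\ell k\le\ln^*y_k\le\ell k+\ln^*(y_0^{2N})$.}

\begin{proof}
For large $Y$ one has $(\exp_\ell Y)^{2N}\le\exp_\ell(Y^2)$. Hence $y_{k+1}^{2N}\le\exp_\ell(y_k^{2N})$ and $y_{k+1}^{1/(2N)}\ge\exp_\ell(y_k^{1/(2N)})$. The claim follows by iteration.
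\end{proof}

\section{Stability notions and the class of systems}

The object of study is
\begin{equation}\label{sys}
\dot x=f(x),\qquad x(0)=x_0\in\mathbb R^n,\qquad f(0)=0 .
\end{equation}

\textbf{Assumption 1} \textit{Near the origin, $f$ is continuous and semialgebraic, and the solutions of (\ref{sys}) are unique in forward time.}

Continuity and forward uniqueness are the usual hypotheses of finite-time stability theory \cite{BB}. Fix a neighborhood $D$ of the origin. The properties below are called global when $D=\mathbb R^n$.

\textbf{Definition 1 \cite{BB}} \textit{The origin is finite-time stable if it is Lyapunov stable and every solution with $x_0\in D$ vanishes after a finite time.}

\textbf{Definition 2 \cite{PEPR, ZEP}} \textit{The origin is hyperexponentially stable with degree $r\ge1$ if it is Lyapunov stable and, for every $R>0$, there are $c,C>0$ such that
$$
\|x(t)\|\le \frac{C}{\exp_{r+1}(ct)},\qquad t\ge0,
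$$
whenever $x_0\in D$ and $\|x_0\|\le R$. The degree is exact if this fails for $r+1$.}

In \cite{PEPR, ZEP} each exponential carries its own coefficient. These coefficients can be absorbed into $c$ and $C$, so the definitions agree.

\section{Attainable convergence rates}

In Subsections A and B, $n=2$, Assumption~1 holds, and $x(t)$ is a solution that tends to the origin and never vanishes. It is called \emph{non-oscillating} if every semialgebraic function has an eventually constant sign ($+$, $-$ or $0$) along it, and \emph{oscillating} otherwise.

\subsection{Non-oscillating solutions}

\textbf{Lemma 3} \textit{A non-oscillating solution satisfies $\|x(t)\|\ge\exp(-e^{Ct})$ for all large $t$.}

\begin{proof}
Let $\mathcal H$ be the field of germs at $t=+\infty$ of the functions $\varphi(x(t))$ with $\varphi$ semialgebraic. The solution eventually stays in one smooth semialgebraic cell on which $\varphi$ is $C^1$. The derivative of $\varphi(x(t))$ is then $d\varphi(f)$ evaluated at $x(t)$, which again belongs to $\mathcal H$. In particular, all elements of $\mathcal H$ are eventually monotone. Any three of them are algebraically dependent, because a semialgebraic image of the plane has dimension at most two.

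Put $p_0=1/\|x\|$, $p_1=\dot p_0/p_0>0$ and $p_2=\dot p_1/p_1$. If $p_2$ is bounded above, two integrations prove the claim. Otherwise $p_0,p_1,p_2\to+\infty$.

If $p\in\mathcal H$ tends to $+\infty$ and $\eta>0$, then eventually $\dot p/p\le p^\eta$. Indeed, the opposite inequality would otherwise hold for all large $t$ and force a finite escape time. Thus $p_1\le p_0^\eta$ and $p_2\le p_1^\eta$ eventually, for every $\eta>0$. In any nonzero polynomial in $(p_0,p_1,p_2)$, the lexicographically leading monomial therefore dominates all the others. This contradicts algebraic dependence.
\end{proof}

\subsection{Oscillating solutions}

\textbf{Lemma 4} \textit{Let $x(t)$ be oscillating. Then $f\ne0$ in a punctured neighborhood of the origin, and $f$ is transversal to every arc near the origin, always in the same rotational direction. The solution eventually crosses any finite family of arcs in cyclic order, infinitely many times.}

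\begin{proof}
On an arc, the normal component of $f$ is semialgebraic. Near the origin it is therefore identically zero or of one strict sign. In the first case, a solution that meets the arc at a late time stays on it, by forward uniqueness, and is non-oscillating. So at late times $x(t)$ can meet a given arc only transversally.

Since $x(t)$ oscillates, it meets some arc at arbitrarily large times. Add any finite family to this arc. After a crossing, the solution is in a sector that it cannot leave through the same arc. It must leave, so it reaches the next arc, which is then transversal and is crossed in the same direction. Induction gives the claims about arcs. If zeros of $f$ accumulated at the origin, they would contain an arc, contrary to transversality.
\end{proof}

\textbf{Lemma 5} \textit{If an oscillating solution exists, a punctured neighborhood of the origin can be cut into finitely many sectors with the following properties. Near the origin, each sector is filled by orbits that enter through one arc with norm $s$ and leave through the other with norm $s'$, after a time $\tau$.\\
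P1) For some Dulac germ $g$, either $s'=g(s)$, or $s'=E(g(s))$, or $s=E(g(s'))$. The sector is said to have type $0$, $1$ or $-1$, respectively.\\
P2) During the passage, $\min\{s,s'\}^N\le\|x\|\le\max\{s,s'\}^{1/N}$.\\
P3) Put $z=s$ for types $0$ and $1$, and $z=s'$ for type $-1$. As $z\to0$, the sector is one of the following:
\begin{itemize}
\item slow: $\tau\ge c\ln(1/z)$;
\item steady: $\tau$ tends to a positive constant;
\item fast: $\tau\asymp z^a\ln^b(1/z)$ with $a>0$ and $b\in\{0,1\}$.
\end{itemize}}

\begin{proof}
\textbf{I.} \emph{Analytic charts.} Each component $f_i$ is a root of a square-free polynomial $Q_i(x,\cdot)$. Let $\Delta$ be the product of $x_1$ and of the leading coefficients and discriminants of $Q_1,Q_2$. Blow up the origin, apply F1) to $\Delta$, and cut the resulting surface along the exceptional curves. The origin is now replaced by a closed polygon.

Near each point of the polygon there are semialgebraic analytic coordinates in which $\Delta$ is a monomial times a unit. In them the surface is the quadrant $u,v\ge0$ at a corner, and the half-plane $v\ge0$ elsewhere. Split each half-plane into two quadrants along $u=0$. This line projects to an arc and will be called a \emph{seam}.

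In each quadrant make the substitution of F2). The roots of $Q_i$ are distinct on the open quadrant, so the continuous function $f_i$ coincides with one of them. The Jacobian of the chart is a monomial times a unit. Hence the field (\ref{sys}) becomes $hX$ divided by a monomial. Here $h$ is a real analytic function and $X=(X_1,X_2)$ is a real analytic field with coprime components, both defined in a full neighborhood of the vertex.

By Lemma~4, $f$ is transversal to a seam. So $1/\dot u$ and $dv/du$ are bounded near each point of the seam with $v>0$, both before and after the substitution. Thus $X$ is transversal to the seam for small $v>0$.

Now blow up further above the vertex, removing the common factor of $X$ each time. First, apply F1) to $uvh$. Second, blow up the end of the seam for as long as $X$ vanishes there. This stops, because the substitution $u=u_1v$ lowers the finite order of $X_1(0,v)$. Third, apply F3).

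Shrink the original quadrants so that these constructions apply on them. By compactness, finitely many of them suffice. After trimming along arcs that end away from the vertices, they tile a punctured neighborhood of the origin. The result is a new polygon, covered by semialgebraic charts (one-sided at the seams) in which $X$ has only elementary singular points and
\begin{equation}\label{time}
dt=|u|^a v^b\,U(u,v)\,d\vartheta .
\end{equation}
Here $\vartheta$ is the time of $X$, $a$ and $b$ are integers, and $U$ is positive and continuous up to the polygon. No other factor occurs, since $f\neq0$ off the origin. Away from the corners the polygon is $v=0$, and $a=0$ except at a seam, where $a\ge0$.

\textbf{II.} \emph{Only the corners are singular.} Center a chart at a point of the polygon that is neither a corner nor the end of a seam. The lines $u=u_0+\lambda v$ project to arcs. By Lemma~4, after reversing $u$ if necessary, $X_1-\lambda X_2>0$ on each of them for small $v>0$. Since $\lambda$ is arbitrary,
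$$
X_2(u_0,0)=0,\qquad X_1(u_0,0)\ge0 .
$$
So the polygon is invariant and is traversed in one direction.

Suppose that $X(0,0)=0$. Then $\partial_uX_1=\partial_uX_2=0$ at this point, and the lines $u=\lambda v$ give $\partial_vX_1-\lambda\partial_vX_2\ge0$ for all $\lambda$. Hence $\partial_vX_2=0$ and the linear part is nilpotent, which is impossible at an elementary point. The ends of the seams are regular by construction. Thus the singular points are exactly the corners, and each corner has one incoming and one outgoing side.

Take a small square at each corner as a sector. Cut the remainder, by the seams and finitely many other arcs with distinct ends on the polygon, into sectors that each lie in a flow box of $X$.

\textbf{III.} \emph{Estimates.} On a boundary arc, the norm and the chart coordinate are related by a Puiseux series. By Lemma~1, P1) and P3) may therefore be checked in chart coordinates. By the \L ojasiewicz inequality, $\|x\|$ lies between two positive powers of $v$ in a flow box, and between two positive powers of $uv$ at a corner. In each of the three cases below, the crossing orbits fill the sector near the polygon.

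\emph{Flow box.} There is an analytic first integral $I$ equal to $v$ times a positive unit. Its restrictions to the two arcs are Puiseux series in the norm, so the type is $0$. Along an orbit $v\asymp I$, which gives P2). By (\ref{time}), $\tau\sim cI^b$, which gives P3).

\emph{Corner with two nonzero eigenvalues.} The type is $0$ by F4). Let $\sigma$ be the value of $u$ at entry and $\sigma'$ the value of $v$ at exit. After dividing $X$ by a unit,
$$
v'=-v,\qquad (\ln u)'=\lambda+O(u+v),\qquad\lambda>0 .
$$
In a small square $(\ln u)'\ge\lambda/2$, so $\int(u+v)\,d\vartheta$ is bounded. Hence $u\asymp\sigma e^{\lambda\vartheta}$, and the passage ends at $\vartheta=\lambda^{-1}\ln(1/\sigma)+O(1)$. The relation $uv^\lambda\asymp\sigma$ gives P2).

The integrand in (\ref{time}) is comparable to $\sigma^ae^{(a\lambda-b)\vartheta}$. If $a\lambda<b$, dominated convergence gives $\tau\sim c\sigma^a$, because $u/\sigma$ has a positive limit for each fixed $\vartheta$. If $a\lambda>b$, the same argument in reversed time gives $\tau\sim c(\sigma')^b$. If $a\lambda=b$, then $\tau\asymp\sigma^a\ln(1/\sigma)$. Each outcome satisfies P3).

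\emph{Corner with a zero eigenvalue.} Time reversal exchanges the types $1$ and $-1$, so assume that the outgoing side carries the zero eigenvalue. Use the coordinates (\ref{nf}), in which (\ref{time}) keeps its form. Between coordinate sections, integration gives
$$
\ln\sigma'=-\frac1{k\sigma^k}+\lambda\ln\sigma+\mathrm{const}.
$$
Passing to the original sections composes this map with smooth diffeomorphisms, so the type is $1$ by Lemma~1. By the time $u$ has doubled, $v\le e^{-c/\sigma}$. Hence $c\sigma\sigma'\le uv\le C\sigma$ throughout, which gives P2). There are three cases for P3).
\begin{itemize}
\item Let $b>0$. In a small enough square, $1\le u/\sigma\le e^{\eta\vartheta}$ with $\eta|a|<b$, and $u/\sigma\to1$ for fixed $\vartheta$. Dominated convergence gives $\tau\sim c\sigma^a$.
\item Let $b=0$. Then $\tau$ is the integral of $u^{a-k-1}(1+\lambda u^k)U\,du$ from $\sigma$ to the exit, and $v\to0$ for fixed $u$. The sector is steady if $a>k$ and slow if $a\le k$.
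\item Let $b<0$. During the last unit of $\vartheta$ one has $u\asymp1$ and $v\le\sigma$. So $\tau\ge c\sigma^b$ and the sector is slow.
\end{itemize}
\end{proof}

\subsection{The gap and the ceiling}

\textbf{Theorem 1} \textit{Let $n=2$ and let Assumption~1 hold. Every solution of (\ref{sys}) that tends to the origin has exactly one of the following properties:\\
(a) it reaches the origin in finite time;\\
(b) for some $C>0$ and some sequence $t_k\to\infty$,
$$
\|x(t_k)\|\ge\exp(-e^{Ct_k});
$$
(c) it never vanishes and, for some $\gamma\in(0,\infty)$,
\begin{equation}\label{tower}
\lim_{t\to\infty}\frac1t\ln^*\frac1{\|x(t)\|}=\gamma .
\end{equation}}

\begin{proof}
The properties exclude one another. Suppose that (a) fails. By Lemma~3, the solution may be assumed to oscillate, so Lemma~5 applies.

Suppose first that some sector is slow. The solution leaves it at times $t\ge c\ln(1/z)$, with norm $s'\ge\exp(-z^{-N})$ by P1). This gives (b). From now on, no sector is slow.

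Let $\ell$ be the sum of the types. If $\ell\ge0$, choose a base arc at which the partial sum of the types is minimal. Counted from this arc, all partial sums $\ell_j$ are nonnegative. By Lemma~1 and induction, an orbit that starts on the base arc with norm $s$ has norm
\begin{equation}\label{level}
E^{\ell_j}(g_j(s))
\end{equation}
after $j$ sectors, where $g_j$ is a Dulac germ. In particular, the return map is $E^\ell\circ g$ for a Dulac germ $g$.

If $\ell<0$, the same argument in reversed time shows that an inverse return map is $E^{|\ell|}\circ g$. The norms at successive returns would then increase, which is impossible. So $\ell\ge0$.

Let $t_k$ be the successive late times on the base arc, and put $s_k=\|x(t_k)\|$ and $\tau_k=t_{k+1}-t_k$. The return map is increasing and $s_k\to0$, so $s_k$ decreases strictly. Since $t_k\to\infty$,
\begin{equation}\label{div}
\textstyle\sum_k\tau_k=\infty .
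\end{equation}

\textbf{I.} Let $\ell\ge1$. Lemma~2 gives $\ln^*(1/s_k)=\ell k+O(1)$. By (\ref{level}) and P2), $1/\|x(t)\|$ lies between $s_k^{-1/N}$ and $\exp_N(1/s_k)$ on $[t_k,t_{k+1}]$, for a fixed integer $N$. Hence $\ln^*(1/\|x(t)\|)=\ell k+O(1)$ on this interval. If all sectors were fast, then $\tau_k\le s_k^c$ for large $k$, contrary to (\ref{div}). So some sector is steady and $\tau_k\to T>0$. This proves (c) with $\gamma=\ell/T$.

\textbf{II.} Let $\ell=0$ and let some sector be steady. Then $t_k\ge ck$ and $s_{k+1}\ge s_k^N$ for large $k$, which gives (b).

\textbf{III.} Let $\ell=0$ and let all sectors be fast. Put $L_k=\ln(1/s_k)$. By (\ref{level}), the variable $z$ of a sector is either comparable to a positive power of $s_k$ or smaller than every such power. The first sector is of the former kind. Summing the passage times gives
\begin{equation}\label{turn}
\tau_k\asymp s_k^aL_k^b,\qquad a>0,\quad b\in\{0,1\}.
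\end{equation}
The ratio $g(s)/s$ has a limit, which is at most $1$. If the limit were less than $1$, then $s_k$ would decay at least geometrically, contrary to (\ref{div}) and (\ref{turn}). So $g(s)\sim s$.

By (\ref{dulac}), the increment $d_k=L_{k+1}-L_k\sim1-g(s_k)/s_k$ is either $O(s_k^N)$ for every $N$, or comparable to $s_k^{a'}L_k^{b'}$ with an \emph{integer} $b'$. As $b'-b$ is an integer, one of the two bounds
$$
d_k\ge c\,\tau_kL_k^2,\qquad d_k\le C\tau_kL_k
$$
holds for all large $k$. Since $L_{k+1}\sim L_k$, the first gives $\tau_k\le C(L_k^{-1}-L_{k+1}^{-1})$, contrary to (\ref{div}). The second gives $\ln L_{k+1}-\ln L_k\le C\tau_k$. Hence $\ln L_k\le Ct_k$ for large $k$, which is (b).
\end{proof}

In both (b) and (c), the lower limit of $t^{-1}\ln^*(1/\|x(t)\|)$ is finite. So a solution that eventually beats every tower of linear height must vanish in finite time. This is the ceiling. The gap takes the following form.

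\textbf{Corollary 1} \textit{Let $n=2$ and let Assumption~1 hold. If the origin is hyperexponentially stable with degree $2$ and is not finite-time stable, then it is hyperexponentially stable with every degree. Moreover, all solutions with $x_0\in D\setminus\{0\}$ satisfy (\ref{tower}) with the same $\gamma$.}

\begin{proof}
Degree $2$ excludes (b), so some solution satisfies (c). The preceding proof shows that Lemma~5 applies, no sector is slow, some sector is steady, and $\ell\ge1$. These are properties of the sectors and do not depend on the solution.

Thus every nonzero solution in a small neighborhood of the origin reaches the base arc in bounded time, with small norm, and then makes turns of bounded duration. Case I applies to it and gives (\ref{tower}) with $\gamma=\ell/T$. The lower bound of Lemma~2 gives $\ln^*(1/\|x(t)\|)\ge ct-C$ uniformly. The estimate of degree $2$ brings each bounded subset of $D$ into that neighborhood in a uniform time. Finally, a tower of height $ct-C$ eventually exceeds $\exp_{r+1}(t)$ for each $r$.
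\end{proof}

\subsection{Feedbacks for the double integrator}

Both (b) and (c) occur for the plant
\begin{equation}\label{di}
\dot x_1=x_2,\qquad\dot x_2=u .
\end{equation}
The idea is to let the state rotate and to brake it in a thin zone twice per turn. Put
$$
\zeta(\rho)=\frac{\rho^{3/2}}{4\sqrt{1+\rho}},\qquad z=\zeta(\|x\|),
$$
and let $Z=\{x: x_1x_2<0,\ z\le|x_1|\le2z\}$. For $p\in\{2,3\}$ and $x\in Z$ define
$$
\theta=2-\frac{|x_1|}{z},\quad h=\frac{\theta(1-\theta)}{\theta^p+z},\quad G=\frac{h}{1+(2-\theta)h}.
$$
The control is
\begin{equation}\label{law}
u=\begin{cases}
-x_1-\dfrac{\|x\|\,G}{\zeta'(\|x\|)}\operatorname{sign}x_2, & x\in Z,\\[2mm]
-x_1,& x\notin Z.
\end{cases}
\end{equation}

\textbf{Theorem 2} \textit{The system (\ref{di}), (\ref{law}) satisfies Assumption~1, and no nonzero solution reaches the origin. For $p=2$ it is globally hyperexponentially stable with exact degree $1$. For $p=3$ it is globally hyperexponentially stable with every degree, and all nonzero solutions satisfy (\ref{tower}) with $\gamma=1/\pi$.}

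\begin{proof}
Write $\rho=\|x\|$. One has $\zeta'>0$ and $4\zeta\le\min\{\rho,\rho^{3/2}\}$. Hence, in $Z$,
\begin{equation}\label{zone}
|x_1|\le\rho/2,\qquad |x_2|\ge\rho/2\ge|x_1|^{2/3}/2 .
\end{equation}
The function $G$ vanishes for $\theta=0$ and $\theta=1$, so the semialgebraic law (\ref{law}) is locally Lipschitz off the origin. It is continuous at the origin because $0\le G\le1$ and $\rho/\zeta'(\rho)=O(\rho^{1/2})$.

Outside $Z$ the state rotates with unit angular speed. In $Z$,
$$
\frac{d|x_1|}{dt}=-|x_2|,\qquad \dot z=-|x_2|G .
$$
So $\rho$ never increases, which gives Lyapunov stability and forward uniqueness. It also follows that
$$
\dot\theta=\frac{|x_2|}{z(1+(2-\theta)h)}>0,\qquad\frac{dz}{d\theta}=-zh .
$$
Since $h\le\theta^{1-p}$ for $\theta>0$, the value of $z$ stays positive while $\theta$ runs to $1$. By (\ref{zone}), a crossing of $Z$ lasts at most $6\rho^{1/2}$, with $\rho$ taken at entry. The rotation between two crossings lasts $\pi+\arcsin(z/\rho)-\arcsin(2z/\rho)$. This time lies in $[5\pi/6,\pi]$ and tends to $\pi$ as $\rho\to0$.

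A full crossing defines a continuous increasing map $z_0\mapsto z_1$ with $z_1<z_0$. Its iterates tend to zero uniformly on bounded sets, so it remains to estimate it for small $z_0$. From $zh\le\theta$ one gets $z\ge z_0/2$ at $\theta=z_0^{1/2}$. For $z_0^{1/p}\le\theta\le1/2$ one has $h\ge\theta^{1-p}/4$. Therefore
$$
\frac14\int_{z_0^{1/p}}^{1/2}\theta^{1-p}d\theta\le\ln\frac{z_0}{z_1}\le\ln2+\int_{z_0^{1/2}}^1\theta^{1-p}d\theta .
$$
For $p=2$ and small $z_0$, this gives $z_0^2\le z_1\le z_0^{10/9}$, and hence exact degree $1$. For $p=3$ it gives $\exp(z_0^{-1/4})\le1/z_1\le\exp(z_0^{-1})$. Lemma~2 with $\ell=1$ completes the proof.
\end{proof}

\textbf{Remark 1} The control of \cite[Theorem 5]{ZEP} depends on the ILF $V$ only through a logarithmic function $\varrho(V)$. In terms of $W=1/\varrho(V)$, it coincides near the origin with the finite-time ILF control of \cite{ILF}. For $n=2$ and rational $\mu\in(0,1)$ it therefore falls under case (a). The law (\ref{law}) is hyperexponential without being finite-time, and it uses no logarithms.

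\subsection{Higher dimensions}

\textbf{Example 1} Corollary~1 fails for $n=3$. Put $\rho=\|x\|$ and, for $x_3>0$, $y=(x_1/x_3,x_2/x_3)$. Let $m=\max\{|y_1|,|y_2|\}$, $\chi=\min\{1,(2-m)_+\}$ and $\psi=(1-m)_+$. Consider
$$
\begin{array}{c}
\dot y_1=-\chi y_1,\qquad \dot y_2=-\dfrac{\chi y_2}{|y_1|+|y_2|^{1/2}},\\[3mm]
\dot\rho=-\dfrac{\rho}{\psi|y_2|+\rho^{1/2}},
\end{array}
$$
with $0/0=0$. For $x_3\le0$, keep $x/\rho$ constant and let $\dot\rho=-\rho^{1/2}$. The field is continuous and semialgebraic. Up to the Lipschitz time factor $\chi$, the equations are triangular and nonincreasing in their own variables, so forward uniqueness holds.

Within time $2\|x_0\|^{1/2}$, a solution vanishes or enters the invariant set $m<1$, where $y_1$ decays like $e^{-t}$. Suppose that $\dot v=-v/(a(t)+v^{1/2})$ with $0\le a\le\bar a$. Then $\bar a\ln v+2v^{1/2}$ has derivative at most $-1$. So $v$ shrinks at least by the factor $e^{-1/\bar a}$ within time $1+2v^{1/2}$. Applying this first to $|y_2|$ and then to $\rho$ proves degree $2$.

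On the other hand, let $y(0)=(1/2,1/2)$. Then $\dot y_2\ge-2e^ty_2$ and $\dot\rho\ge-2\rho/y_2$, so $\rho(t)\ge1/\exp_3(2t)$ for large $t$. The degree is exact, and the origin is not finite-time stable.

In dimension four there is no ceiling either.

\textbf{Theorem 3} \textit{There is a family of systems on $\mathbb R^4$, indexed by $\beta\in(0,1)$, which satisfy Assumption~1, have nonincreasing $\|x(t)\|$, and have the following property. For every sequence with $\varepsilon_1<1$ and $0<\varepsilon_{k+1}\le\varepsilon_k^3$, one can choose $\beta$ so that\\
(i) for every $R>0$ there is $C>0$ with $\|x(Ck)\|\le\varepsilon_k$ for all $k\ge1$ and all $\|x_0\|\le R$;\\
(ii) for some $c>0$, there are solutions starting arbitrarily close to the origin with $\|x(ck)\|\ge\varepsilon_k$ for all large $k$.}

\begin{proof}
\textbf{I.} \emph{The system.} Write $x=(x_1,x_2)\in\mathbb C^2$ and $s=\|x\|^{-1/9}$. For $x_1\ne0$, the direction $\xi=x/\|x\|$ has coordinates $\theta=\arg x_1$ and $w=x_2/|x_1|$. Let $\chi=\min\{1,(4-|w|)_+\}$. For $j=1,\dots,4$, let $b_j(\theta)$ equal $|\sin2\theta|$ on the $j$-th quarter of the circle and zero elsewhere, so that $\int b_j\,d\theta=1$. Define
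$$
\begin{array}{l}
Y=-6b_1\dfrac{w-2}{|w-2|^{1/2}}\\[3mm]
\qquad{}+2\pi is\left[(\beta-1)b_2(w-1)+b_3w\right],\\[1mm]
G=\chi b_4s^2\left(1-s^4|2-\operatorname{Re}w|\right)_+,
\end{array}
$$
where the first term of $Y$ is zero at $w=2$. The system is
$$
\frac{d\theta}{ds}=s^5\chi,\qquad\frac{dw}{ds}=s^5\chi Y,\qquad\frac{dt}{ds}=s^{-2}+G .
$$
Where $x_1=0$, put $d\xi/ds=0$ and $G=0$.

The field is semialgebraic and continuous off the origin. Since $0<\dot s\le s^2$ and $d\xi/ds=O(s^6)$, one has $\dot x=O(1/s)$ as $s\to\infty$. So the field is continuous at the origin, and $\|x\|$ does not increase. The equations for $\xi(s)$ are locally Lipschitz except at $w=2$. Near that value $\chi=1$ and the equation for $w$ is one-sided Lipschitz. This proves forward uniqueness.

\textbf{II.} \emph{One turn of $\theta$.} In the first quarter, $|w-2|^{1/2}$ decreases at the rate $3b_1$ per unit of $\theta$ until it vanishes. As $|w-2|\le6$, a complete first quarter resets $w$ to $2$. The second quarter rotates $w$ about $1$, and the third rotates it about $0$.

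After the first complete reset, therefore, $|w|\le2$ and $\chi=1$, and a turn changes $s$ by $O(s^{-5})$. In every later fourth quarter, $w=e^{2\pi is}+e^{2\pi i\beta s}+O(s^{-5})$. Hence, uniformly over the solutions,
\begin{equation}\label{test}
\begin{array}{c}
2-\operatorname{Re}w=F(s)+O(s^{-5}),\\[1mm]
F(s)=2-\cos2\pi s-\cos2\pi\beta s .
\end{array}
\end{equation}
Here $F$ is the function of \cite{BBV}. Before the first complete reset, or forever if none occurs, $\theta$ advances by at most $5\pi/2$. Since $G\,ds\le s^{-3}b_4\,d\theta$, this stage contributes at most $2s(0)^{-3}$ to $\int G\,ds$.

\textbf{III.} \emph{Choice of $\beta$.} Put $m_k=\varepsilon_k^{-1/9}$, so that $m_{k+1}\ge m_k^3$, and start from an index with $m_k>84$. Build the continued fraction of $\beta$ as follows. Use partial quotients $1$ until the denominator first reaches $m_k$, and call this denominator $M_k$. Take $20M_k$ as the next partial quotient, and repeat with $k+1$. The denominator following $M_k$ lies in $[20M_k^2,21M_k^2]$. Since $84m_k^2<m_{k+1}$, induction gives $m_k\le M_k<2m_k$.

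Let $\langle y\rangle$ be the distance from $y$ to the integers, so that
$$
8\langle y\rangle^2\le1-\cos2\pi y\le2\pi^2\langle y\rangle^2 .
$$
The convergents satisfy $1/(2q_{j+1})<|q_j\beta-p_j|<1/q_{j+1}$, and every fraction $p/q$ with $|\beta-p/q|<1/(2q^2)$ equals a convergent \cite{Khin}.

\textbf{IV.} \emph{Proof of (i).} Let $s$ be large and let $G>0$ after a complete reset. By (\ref{test}), $F(s)\le2s^{-4}$. The integer $q$ nearest to $s$ then satisfies $|s-q|\le q^{-2}$ and $\langle q\beta\rangle\le2q^{-2}$. So $q=lq_j$ for some convergent and some integer $l$, and $l^3q_j^2<4q_{j+1}$.

If $q_j$ is not one of the $M_k$, then $q_{j+1}\le2q_j$, which forces $q<8$. Otherwise $l^3<84$, so $l\le4$. Thus, for large $s$, $G$ is supported in the intervals $|s-lM_k|\le(lM_k)^{-2}$ with $l\le4$. As $G\le s^2$, each interval contributes at most $3$ to $\int G\,ds$. The time needed to reach $s=m_k$ is therefore at most $12k$ plus a constant depending on $R$.

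\textbf{V.} \emph{Proof of (ii).} Start with $w=2$, $\theta=\pi/2$ and any value of $s$. One has $\langle M_k\beta\rangle\le1/(20M_k^2)$. On the interval $|s-M_k|\le1/(20M_k^2)$ it follows that
$$
F(s)\le\frac{2\pi^2(1+4)}{400M_k^4}<\frac1{4M_k^4}.
$$
By (\ref{test}), $G\ge b_4s^2/2$ there for large $k$. The interval contains at least $cM_k^3$ full turns, and each contributes at least $cM_k^{-3}$ to $\int G\,ds$. So the time spent in each such interval is bounded below by a positive constant. The intervals with indices less than $k$ lie below $m_k$, which proves (ii).
\end{proof}

By (ii), the systems obtained in this way are not finite-time stable. The choice $\varepsilon_k=1/\exp_{r+1}(2k)$ gives global hyperexponential stability with exact degree $r$. Given any positive nonincreasing function $\varphi$, the choice $\varepsilon_k\le\varphi(k^2)$ gives $\|x(t)\|\le\varphi(t)$ for all large $t$, uniformly on bounded sets of initial states.

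\section{CONCLUSIONS}

For continuous semialgebraic planar systems with forward uniqueness that are not finite-time stable, degree two already forces a tower of exponentials of linear height, and no faster rate is possible. The feedback (\ref{law}) attains both exact degree one and the tower for the double integrator. Exact degree two appears in dimension three, and all exact degrees and arbitrarily fast rates appear in dimension four.

It remains open whether dimension three has a ceiling. The higher-dimensional examples are not closed loops of single-input integrator chains, and the rates available for chains of length at least three are not determined here. Discontinuous feedbacks and irrational powers also lie outside Theorem~1.

\end{document}
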